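# Vanishing Schoenberg coefficients and curvature at the origin of locally supported positive definite functions on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Psi_d^c$, $0<c<\pi$, be the class of continuous isotropic correlation functions on $\mathbb S^d$ that vanish at geodesic distances $\ge c$. We ask which Schoenberg coefficients of such a function can be zero, and how much curvature at the origin this costs. The threshold radius for a set of missing degrees is a Beurling–Malliavin density with a parity correction, and does not depend on $d$. For large finite sets with a limiting distribution, we bound the least curvature through an obstacle problem. We solve that problem for a band $M\le n\le N$, with $d,c$ fixed, $N\to\infty$ and $M/N\to\alpha<1$. There is an explicit critical radius $c_*(\alpha)$. For $c<c_*$, the least curvature is asymptotic to
$$\frac{M^2+N^2-2MN\cos(c/2)}{d\,\sin^2(c/2)}.$$
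For $c>c_*$ it stays bounded, but the receding band shrinks the support: the uniform limits of the constrained functions form exactly the class $\Psi_d^\kappa$, for an explicit $\kappa<c$.

## 1. Introduction

Locally supported correlation functions on spheres have received steady attention since Gneiting's survey and list of problems [10]. Recent work concerns their transfer from Euclidean spaces [9] and correlation functions with prescribed zeros [6]. One of Gneiting's problems asks for the least curvature at the origin, $a_d^c$, in $\Psi_d^c$. Arafat, Gregori and Porcu [2] gave lower bounds for it. They observed that the class is hard to handle because its members have infinitely many non-zero Schoenberg coefficients.

This observation raises two questions that, to our knowledge, have not been studied. Which coefficients can vanish? What does their vanishing cost in curvature? In terms of random fields, we want a field with a finite range of dependence, no spherical harmonics of certain degrees, and the smallest possible gradient. The closest remark we know is [18, Remark 4.1], where removing degree zero is identified with raising the dimension by two.

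We answer the first question, apart from the threshold radius itself, by applying the Beurling–Malliavin theorem [3]. The answer is akin to the results of [7, 14] on sign changes of measures with a spectral gap. Positivity forces missing degrees to be counted in adjacent pairs, as in the Krein–Adler theorem [1].

Our main results concern the second question. The scaling of entire functions to subharmonic ones follows Eremenko and Yuditskii [8], whose extremal constant reappears for narrow bands. Saturated regions like ours occur for discrete orthogonal polynomials [15]. The loss of support has a model in Lorentz's incomplete polynomials [13, 16], whose limits must vanish on part of the interval.

Section 2 collects the tools. Section 3 states and treats both problems in general. Section 4 gives explicit solutions for bands and for periodic and random sets.

## 2. The class $\Psi_d^c$ and entire functions

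Fix $d\ge1$, and put $\lambda=(d-1)/2$ and $z_n=n+\lambda$. By Schoenberg's theorem [17], the continuous isotropic correlation functions on $\mathbb S^d$ are
$$\psi(\theta)=\sum_{n\ge0}b_{n,d}\frac{C_n^\lambda(\cos\theta)}{C_n^\lambda(1)},\qquad b_{n,d}\ge0,\quad\sum_nb_{n,d}=1,$$
where the quotient means $\cos n\theta$ if $d=1$. The class $\Psi_d^c$ consists of those that vanish on $[c,\pi]$. The curvature is
$$-\psi''(0)=\frac1d\sum_n(z_n^2-\lambda^2)\,b_{n,d}.\tag{1}$$
The series diverges exactly when $\psi''(0)$ does not exist [18, Lemma 2.1], and we then take the curvature to be $+\infty$.

Let $h_n\asymp(1+n)^{d-1}$ be the dimension of the space of spherical harmonics of degree $n$. Let $B_c$ be the space of entire functions of exponential type at most $c$ that are bounded on $\mathbb R$. They satisfy $|F(z)|\le e^{c|\operatorname{Im}z|}\sup_{\mathbb R}|F|$. We write $G^*(z)=\overline{G(\bar z)}$.

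Two auxiliary functions will be used. The first is $S(w)=(\sin w)/w$, for which
$$|S(w)|<e^{|\operatorname{Im}w|}\quad\text{and}\quad|S(w)|\le e^{|\operatorname{Im}w|}/|w|\qquad(w\neq0).$$
The second, $L$, is the square of the Fourier transform of a smooth even probability density on $[-\frac12,\frac12]$. Thus $L\in B_1$ is even and rapidly decreasing, $0\le L\le L(0)=1$ on $\mathbb R$, and $L\ge\frac12$ on $[-1,1]$.

We begin with a form of the Paley–Wiener theorem.

**Lemma 1.** *Let $0<c<\pi$. The relation $b_{n,d}=h_nF(z_n)$ is a bijection between $\Psi_d^c$ and the even $F\in B_c$ with $F(z_n)\ge0$ and $\sum h_nF(z_n)=1$. Such $F$ are real on $\mathbb R$ and satisfy $|F(z)|\le Ke^{c|\operatorname{Im}z|}$, with $K=K(d,c)$.*

*Proof.* The Mehler–Dirichlet formula reads
$$C_n^\lambda(\cos\theta)/C_n^\lambda(1)=\int_0^\theta\cos(z_nt)\,dm_\theta(t).$$
Here $dm_\theta$ is a constant times $(\sin\theta)^{1-2\lambda}(\cos t-\cos\theta)^{\lambda-1}dt$, or the unit mass at $\theta$ if $d=1$. Its mass is bounded for $\theta\le c$. Let $\omega$ be the probability measure proportional to $\sin^{d-1}\theta\,d\theta$. Since $|\psi|\le1$, the function $F(z)=\iint\psi(\theta)\cos(zt)\,dm_\theta(t)\,d\omega(\theta)$ has the stated properties. It is unique by Carlson's theorem, as $c<\pi$.

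Conversely, let $F$ be rapidly decreasing. Then $F(z)=\int_0^cg(t)\cos(tz)\,dt$, and $\psi$ is the kernel of $\int_0^cg(t)\cos(t\sqrt{\lambda^2-\Delta})\,dt$. By finite propagation speed [5], it vanishes for $\theta\ge c$. For general $F$, apply this to $F(z)L(\varepsilon z)$ and let $\varepsilon\to0$. ∎

For $Z\subset\mathbb N_0$, let $\Psi_d^c(Z)$ consist of the $\psi\in\Psi_d^c$ with $b_{n,d}=0$ for all $n\in Z$. Split $Z$ into maximal runs of consecutive integers, and let $Z^\circ$ consist of the **first, third, fifth, … element of each run**. The pairs $\{m,m+1\}$, $m\in Z^\circ$, are disjoint and cover $Z$. Put
$$\Lambda=\{\pm(z_m+\tfrac12):m\in Z^\circ\},\qquad\Pi(z)=\prod_{\zeta\in\Lambda}\Big(1-\frac1{4(z-\zeta)^2}\Big).$$

**Lemma 2.** *Let $0<c<\pi$.*

(i) *If $F$ corresponds to a member of $\Psi_d^c(Z)$, then each bounded interval $I$ contains at least $2\,\#\{m\in Z^\circ:z_m\in I\}-2$ zeros of $F$, counted with multiplicity.*

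(ii) *Let $G\in B_{c/2}$ vanish on $\Lambda$, and put $E(z)=\frac12\big(GG^*(z)+GG^*(-z)\big)$. Then $F=\Pi E$ is an even member of $B_c$. It satisfies $0\le F(z_n)\le E(z_n)$ for all $n$, and $F(z_n)=0$ for $n\in Z$. Moreover $\sup_{\mathbb R}E\le C\sup_{\mathbb R}|F|$, with $C$ absolute.*

*Proof.* (i) Split $\{n:z_n\in I,\ F(z_n)=0\}$ into maximal runs. A run of length $\ell$ contains at most $\lceil\ell/2\rceil$ elements of $Z^\circ$. All but at most two runs lie between two points $z_n\in I$ where $F>0$. The number of zeros between those points is even, hence at least $2\lceil\ell/2\rceil$. An exceptional run supplies $\ell\ge2\lceil\ell/2\rceil-1$ zeros.

(ii) Since $2\lambda$ is an integer, $\Lambda\subset\lambda+\frac12+\mathbb Z$. So every factor of $\Pi(z_n)$ lies in $[0,1]$, and one of them vanishes if $n\in Z$. Also, $\Pi$ is bounded outside the discs $|z-\zeta|<\frac12$, and its poles are cancelled by zeros of $E$. The maximum principle on these discs gives $F\in B_c$. Finally, $|\Pi|$ is bounded below by an absolute constant on $\operatorname{Im}z=\pm1$. The maximum principle for $E$ in the strip gives the last assertion. ∎

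For $\nu\in\{0,2\}$, write $\|F\|_\nu=\sum_n(1+n)^{\nu+d-1}|F(z_n)|$. Convergence in $\|\cdot\|_0$ implies uniform convergence of $\psi$. Convergence in $\|\cdot\|_2$ also implies convergence of the curvature.

**Lemma 3.** *Let $0<\kappa<\pi$, and let $F$ correspond to a member of $\Psi_d^\kappa$, with $\|F\|_\nu<\infty$. Then $F$ is a limit in $\|\cdot\|_\nu$ of even functions $H=PGG^*$ with $H(x)=O(|x|^{-d-3})$ on $\mathbb R$. Here $P$ is an even real polynomial with $P(z_n)>0$ for all $n$, and $G\in B_{\kappa'/2}$ for some $\kappa'<\kappa$ depending on $H$.*

*Proof.* As $\kappa<\pi$, the sampling formula $F(x)=\sum_{t\in\lambda+\mathbb Z}F(t)\phi(x-t)$ holds with a Schwartz function $\phi$. All but finitely many $t$ are of the form $\pm z_n$. Hence $\max_{|t-x|\le1}|F(t)|$ is integrable against $(1+|x|)^{\nu+d-1}$.

For $\frac12\le r<1$, put
$$F_r(z)=F(rz)\,L\big((1-r)\kappa z/2\big),\qquad\kappa'=(1+r)\kappa/2.$$
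The integrability just shown controls the tails of $\|F_r\|_\nu$ uniformly in $r$. Thus $\|F_r-F\|_\nu\to0$ as $r\to1$. Now let $L_0(z)=2L(\kappa z/4)$, and set
$$e_n=\max\{0,-F_r(z_n)\}+(1-r)(1+n)^{-d-3},$$
$$H(z)=F_r(z)+\sum_ne_n\big(L_0(z-z_n)+L_0(z+z_n)\big).$$
Then $H\in B_{\kappa'}$ is even, $H(z_n)>0$, and $\|H-F_r\|_\nu\le C(\|F_r-F\|_\nu+1-r)$.

Since $F_r$ decreases rapidly, $H(x)$ is positive and of order $|x|^{-d-3}$ for large $|x|$. Let $P$ be the monic polynomial formed with the finitely many real zeros of $H$. Then $H/P\in B_{\kappa'}$ is positive on $\mathbb R$. The Fejér–Riesz theorem for entire functions [4, §7.5] gives $H/P=GG^*$ with $G\in B_{\kappa'/2}$. ∎

The next lemma is a standard use of Hörmander's theorem [11, Theorem 4.4.2]. For subharmonic $\varphi$, that theorem solves $\bar\partial h=f$ on $\mathbb C$ with $\int|h|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int|f|^2e^{-\varphi}$.

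**Lemma 4.** *Let $v$ be subharmonic and uniformly continuous on $\mathbb C$, and fix $w_0\in\mathbb C$ and $\delta,\tau>0$. Let $T\ge1$, and let $f$ be holomorphic for $|w-w_0|<3\delta$, with $|f|\le Ae^{Tv}$ for $\delta\le|w-w_0|<3\delta$. Then there is an entire $g$ with $g(w_0)=f(w_0)$ and*
$$\big|g-f\,\mathbf 1_{\{|w-w_0|<2\delta\}}\big|\le CA(1+|w|)^3e^{T(v+\tau)}\quad\text{on }\mathbb C,$$
*where $C$ does not depend on $f$, $A$ or $T$.*

*Proof.* Take a smooth cut-off $\chi$, equal to $1$ for $|w-w_0|\le2\delta$ and supported in $|w-w_0|<3\delta$. Solve $\bar\partial h=f\bar\partial\chi$ with $\varphi=2Tv+2\log|w-w_0|$. The weighted integral of $|h|^2$ is at most $CA^2$. The function $h$ is holomorphic for $|w-w_0|<2\delta$, and the weight forces $h(w_0)=0$. Put $g=\chi f-h$.

Choose $r\le\delta/2$ such that $|v(w)-v(w')|\le\tau$ when $|w-w'|\le r$. The bound follows from the mean value inequality on the disc of radius $r$ about $w$. Apply it to $h$ if $|w-w_0|\le3\delta/2$, and to $g$ otherwise. ∎

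Finally, let $X$ be a locally finite real sequence, with repetitions allowed. Its *Beurling–Malliavin density* $D^*(X)$ is the supremum of the $D\ge0$ for which there are disjoint intervals $I_k$ with
$$|I_k|\to\infty,\qquad\sum_k\frac{|I_k|^2}{1+\operatorname{dist}(0,I_k)^2}=\infty,\qquad\#(X\cap I_k)\ge D|I_k|.$$

**Theorem 2.1** ([3]; see [12]). *The infimum of the $c>0$ for which some non-zero member of $B_c$ vanishes on $X$ equals $\pi D^*(X)$.*

## 3. Two problems on vanishing coefficients

### 3.1. Statements of the problems

**Problem 1.** Given $Z\subset\mathbb N_0$, for which $c\in(0,\pi)$ is $Z$ the set of vanishing coefficients of a member of $\Psi_d^c$?

**Problem 2.** For large finite sets $Z$, find the behaviour of
$$a_d^c(Z):=\inf_{\psi\in\Psi_d^c(Z)}\big(-\psi''(0)\big).$$

Gneiting's constant is $a_d^c=a_d^c(\emptyset)$. In Problem 2 we consider sets $Z_N\subset[0,N]$, with $N\to\infty$ through some sequence, and assume the weak convergence
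$$\frac2N\sum_{m\in Z_N^\circ}\delta_{m/N}\longrightarrow\sigma.\tag{2}$$
This always holds along a subsequence. The measure $\sigma$ has density at most $1$ on $[0,1]$. Therefore
$$V(w)=\int\log|w^2-t^2|\,d\sigma(t)$$
is subharmonic, uniformly continuous and bounded below on $\mathbb C$. Write $y=\operatorname{Im}w$. For any $c>0$, the relevant obstacle problem is
$$u_c(w)=\sup\{u(w):\ u-V\text{ is subharmonic and }u\le c|y|\text{ on }\mathbb C\}.\tag{3}$$
From its solution we read off
$$\beta(c)=\min\{x\ge0:u_c(x)=0\},\qquad c_*=\inf\{c:u_c(0)=0\},\qquad\kappa(c)=\lim_{y\downarrow0}\frac{u_c(iy)}y.$$

**Lemma 5.** (i) *The function $u_c-V$ is subharmonic and uniformly continuous, and $u_c$ is harmonic off $\mathbb R$. The function $\beta$ is well defined and non-increasing.*

(ii) *If $0\notin\operatorname{supp}\sigma$ and $c>c_*$, then $u_c(w)=|y|\,(\kappa(c)+O(|w|))$ near $0$. Moreover $0<\kappa(c)\le c$, and $\kappa$ is continuous on $(c_*,\infty)$.*

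*Proof.* (i) For large $C$, the function $V+2\log|S(cw/2)|-C$ competes in (3). The obstacle $c|y|-V$ has a modulus of continuity $\omega_0$. If $v$ is a subharmonic minorant of it, so is $v(\cdot+h)-\omega_0(|h|)$. Hence $v_c=u_c-V$ is uniformly continuous, and so subharmonic. Poisson modification shows that $v_c$ is harmonic off $\mathbb R$, and also wherever $u_c<c|y|$. Clearly $u_c$ is invariant under $w\mapsto-w$ and $w\mapsto\bar w$, and is non-decreasing and concave in $c$.

Suppose $u_c<0$ on all of $\mathbb R$. Then $v_c$ is harmonic on $\mathbb C$ and at most $c|y|+C$. It is therefore affine, and constant on $\mathbb R$. So $V$ is bounded above on $\mathbb R$, which forces $\sigma=0$ and $u_c=c|y|$, a contradiction. Thus $\beta(c)$ exists.

(ii) Take $c_*<c_0<c$ and $\varepsilon=c-c_0$. For small real $h,t$, put
$$g_{h,t}(w)=V(w)-V(w-h)+\varepsilon\log|S(w-t)|,\qquad u(w)=u_{c_0}(w-h)+g_{h,t}(w).$$
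Then $u-V$ is subharmonic. Also $u\le g_{h,t}$ on $\mathbb R$, with equality at $h$.

As $h\to0$, the difference $V-V(\cdot-h)$ tends to $0$ uniformly on $\mathbb C$ and smoothly near $0$. On $\mathbb R$, the function $\log|S|$ has a strict, non-degenerate global maximum at $0$. By the implicit function theorem, for each small $h$ we can choose $t$ so that the maximum of $g_{h,t}$ over $\mathbb R$ is attained at $h$. The Phragmén–Lindelöf principle then gives $u-u(h)\le c|y|$. Hence $u_c(h)=0$ for all small real $h$, and the expansion follows by reflection.

Subharmonicity gives $\kappa(c_0)\ge0$. Since $u_c\ge u_{c_0}+\varepsilon|y|$, we get $\kappa(c)>0$. Finally, $\kappa$ is concave, hence continuous. ∎

### 3.2. Main results

**Proposition 1.** *Let $Z\subset\mathbb N_0$, $c_Z=2\pi D^*(Z^\circ)$ and $0<c<\pi$.*

(i) *If $c<c_Z$, then $\Psi_d^c(Z)$ is empty.*

(ii) *If $c>c_Z$, then some $C^\infty$ function $\psi\in\Psi_d^c$ has $\{n:b_{n,d}=0\}=Z$.*

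*Proof.* (i) Let $F$ correspond to a member of $\Psi_d^c(Z)$. By Lemma 2(i), its real zeros have density $D^*$ at least $2D^*(Z^\circ)$. Theorem 2.1 gives $c\ge c_Z$.

(ii) We have $D^*(\Lambda)=D^*(Z^\circ)$. So for some $c_1<c$ there is a non-zero $G\in B_{c_1/2}$ vanishing on $\Lambda$. Apply Lemma 2(ii) and multiply by $L((c-c_1)z)$. This gives a non-zero, even, rapidly decreasing $F\in B_c$, with $F(z_n)\ge0$ for all $n$ and $F(z_n)=0$ for $n\in Z$.

For $k\notin Z$, let $\mu\ge0$ be the order of vanishing of $F$ at $z_k^2$, as a function of $z^2$. Put
$$F_k(z)=F(z)\Big(1\pm\tfrac12(z^2-z_k^2)^{-\mu}\Big),$$
with the sign chosen so that $F_k(z_k)>0$. Since $|z_n^2-z_k^2|\ge1$ for $n\ne k$, the function $F_k$ retains the listed properties of $F$. With positive weights $\varepsilon_k$ decreasing fast enough, so does $\sum_k\varepsilon_kF_k$. Normalize it and apply Lemma 1. ∎

**Remark 1.** The arrangement of $Z$ matters as well as its density. The degrees $n\equiv0,1\pmod 4$ have $c_Z=\pi/2$, whereas $n\equiv0,2\pmod4$ have $c_Z=\pi$. Finite sets have $c_Z=0$, so $a_d^c(Z)<\infty$ for them.

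We now turn to Problem 2.

**Proposition 2.** *Assume (2), and let $0<c<\pi$.*

(i) *With $\beta(c-)$ denoting the limit from the left,*
$$\beta(c)^2\le\liminf\frac{d\,a_d^c(Z_N)}{N^2}\le\limsup\frac{d\,a_d^c(Z_N)}{N^2}\le\beta(c-)^2.$$
*In particular, $a_d^c(Z_N)\asymp N^2$ when $c<c_*$.*

(ii) *Suppose that $c>c_*$ and that $Z_N\subset[\alpha_0N,N]$ for some $\alpha_0>0$. Then the uniform limits of sequences $\psi_N\in\Psi_d^c(Z_N)$ are exactly the members of $\Psi_d^{\kappa(c)}$, and*
$$a_d^c(Z_N)\longrightarrow a_d^{\kappa(c)}.$$

*Proof.* **Step 1: two estimates.** Let $F_N$ correspond to members of $\Psi_d^c(Z_N)$. We claim that, locally uniformly,
$$U_N(w):=N^{-1}\log|F_N(Nw)/K|\le u_c(w)+o(1).\tag{4}$$
The $U_N$ are subharmonic and at most $c|y|$. By compactness [19, Theorem 4.1.9], each subsequence has a further one that either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic $U\le c|y|$.

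In the second case, Lemma 2(i) and evenness show that the Riesz measure of $U$ dominates $\sigma$ plus its reflection. That sum is the Riesz measure of $V$, so $U\le u_c$. As $u_c$ is continuous, Hartogs' lemma (contained in the same theorem) gives (4).

Next, put
$$Q_N(w)=\prod_{m\in Z_N^\circ}\big(w^2-(z_m+\tfrac12)^2/N^2\big).$$
By (2), $\frac2N\log|Q_N|\to V$ locally uniformly off $\mathbb R$. Under the hypothesis of (ii), the same holds in $|w|<\alpha_0$. Furthermore,
$$\tfrac2N\log|Q_N(x)|\le V(x)+o(1)\log(2+|x|)\quad\text{uniformly for }x\in\mathbb R.\tag{5}$$
For $|x|\ge3$, this holds because the functions $t\mapsto\log|x^2-t^2|/\log(2+|x|)$ are bounded and equicontinuous on $[0,2]$. For $|x|\le3$, use $|Q_N(x)|\le|Q_N(x+i\eta)|$ for small $\eta>0$, and the uniform continuity of $V$.

**Step 2: the lower bound in (i).** If $0<b<\beta(c)$, then $u_c<0$ on $[0,b]$. By (4), $\sum_{z_n\le bN}h_nF_N(z_n)\to0$. Now apply (1) and let $b\uparrow\beta(c)$.

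**Step 3: the upper bound in (i).** Fix $c_1<c$ and $\rho>0$. Put
$$\varepsilon=\tfrac12(c-c_1),\quad x_0=\beta(c_1),\quad v=u_{c_1}-V,\quad T=N/2,\quad k=\lfloor\varepsilon N\rfloor.$$
There is $\eta>0$ such that $|S(x-x_0)|\le(2+|x|)^{-\eta}$ for real $x$ with $|x-x_0|\ge\rho$. Let $0<\tau<\varepsilon\eta(\log2)/20$. Choose a non-real $w_0$ so close to $x_0$ that
$$u_{c_1}(w_0)\ge-\tau,\qquad|S(w_0-x_0)|\ge e^{-\tau},\qquad|\operatorname{Im}w_0|\le\tau.$$

Apply Lemma 4 to the constant $f=e^{Tv(w_0)}$, with $A=e^{T\tau}$ and $\delta$ small. It gives an entire $g$ with $g(w_0)=e^{Tv(w_0)}$ and $|g|\le C(1+|w|)^3e^{T(v+2\tau)}$. Define
$$G(Nw)=g(w)\,Q_N(w)\,S(w-x_0)^k.$$
Since $u_{c_1}\le0$ on $\mathbb R$, estimate (5) gives
$$|G(Nx)|\le Ce^{\tau N}(2+|x|)^{3+o(N)}|S(x-x_0)|^k.$$
Also $v\le c_1|y|+C$, so $G$ has type at most $c_1/2+\varepsilon=c/2$. For large $N$, therefore, $G\in B_{c/2}$, it vanishes on $\Lambda$, and
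$$|G(Nx)|\le Ce^{\tau N}(2+|x|)^{-\varepsilon\eta N/2}\qquad(|x-x_0|\ge\rho).\tag{6}$$
On the other hand,
$$\sup_{\mathbb R}|G|\ge|G(Nw_0)|\,e^{-c\tau N/2}\ge e^{-4\tau N}.$$

Let $F$ be the function given by Lemma 2(ii), and let $m_N=\sum h_nF(z_n)$. This sum is finite by (6), and positive by Carlson's theorem. Lemma 1, applied to $F/m_N$, and Lemma 2(ii) give
$$m_N\ge K^{-1}\sup_{\mathbb R}|F|\ge C^{-1}e^{-8\tau N}.$$
By (6) and the choice of $\tau$,
$$\sum_{z_n>(x_0+\rho)N}h_nz_n^2F(z_n)\le CN^{d+2}e^{2\tau N}2^{-\varepsilon\eta N/2}=o(m_N).$$
So $F/m_N$ defines a member of $\Psi_d^c(Z_N)$ with $-d\,\psi''(0)\le(x_0+\rho)^2N^2+o(1)$. Let $\rho\downarrow0$ and $c_1\uparrow c$.

**Step 4: every limit lies in $\Psi_d^\kappa$, where $\kappa=\kappa(c)$.** Given $\varepsilon>0$, choose $\delta$ so that $u_c\le(\kappa+\varepsilon)|y|$ for $|w|\le\delta$. Consider $U_N-(\kappa+\varepsilon)y$ in the upper half-disc. It is subharmonic, non-positive on the diameter, and at most $o(1)$ on the arc by (4). The harmonic measure of the arc is at most $Cy/\delta$ for $|w|\le\delta/2$. For large $N$ it follows that
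$$|F_N(z)|\le Ke^{(\kappa+2\varepsilon)|\operatorname{Im}z|}\qquad(|z|\le\delta N/2).$$
Hence every locally uniform subsequential limit of $F_N$ lies in $B_\kappa$. If $\psi_N\to\psi$ uniformly, Montel's theorem and Lemma 1 give $\psi\in\Psi_d^\kappa$.

If the curvatures of $\psi_N$ are bounded along a subsequence, then (1) makes the Schoenberg sequences tight. A further subsequence then converges uniformly, and Fatou's lemma gives $\liminf a_d^c(Z_N)\ge a_d^\kappa$.

**Step 5: every member of $\Psi_d^\kappa$ is a limit.** Let $H=PGG^*$ and $\kappa'<\kappa$ be as in Lemma 3. By Lemma 5(ii), we can choose $c_1\in(c_*,c)$, $\varepsilon>0$ and $\delta\in(0,\alpha_0/3)$ such that
$$c_1+2\varepsilon\le c,\qquad u_{c_1}(w)\ge(\kappa'+2\varepsilon)|y|\quad(|w|\le3\delta).$$
Put $v=u_{c_1}-V$, $T=N/2$ and $k=\lfloor\varepsilon N\rfloor$. Take $\eta>0$ with $|S(w)|\le e^{|y|-\eta}$ for $|w|\ge\delta$.

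The function $f(w)=G(Nw)S(w)^k/Q_N(w)$ is holomorphic for $|w|<3\delta$. For $\delta\le|w|<3\delta$ and large $N$,
$$\log|f|\le T(\kappa'+2\varepsilon)|y|-k\eta-TV+o(N)\le Tv-\varepsilon\eta N/2.$$
Let $g$ be given by Lemma 4 with $w_0=0$, $A=e^{-\varepsilon\eta N/2}$ and $\tau=\varepsilon\eta/2$. Define $G_N(Nw)=g(w)Q_N(w)S(w)^k$. By (5), for real $x$,
$$\big|G_N(Nx)-G(Nx)S(x)^{2k}\mathbf 1_{\{|x|<2\delta\}}\big|\le Ce^{-\varepsilon\eta N/4}(2+|x|)^{3+o(N)}|S(x)|^k.$$
Since $|S(x)|\le\min(1,1/|x|)$, the right side is $o(1)(1+N|x|)^{-m}$, uniformly in $x$, for every fixed $m$.

As in Step 3, $G_N\in B_{c/2}$ and it vanishes on $\Lambda$. Form $\Pi_NE_N$ from it as in Lemma 2(ii), and set $F_N=P\,\Pi_NE_N$. Taking $2m\ge\deg P+d+3$, we find that $F_N\in B_c$ and
$$0\le F_N(z_n)\le C(1+n)^{-d-3},$$
with $C$ independent of $N$. Also $F_N(z_n)=0$ for $n\in Z_N$.

For fixed $n$, we have $S(z_n/N)^{2k}\to1$. We also have $\Pi_N(z_n)\to1$, because $Z_N\subset[\alpha_0N,N]$. Thus $F_N(z_n)\to H(z_n)$, and dominated convergence gives $\|F_N-H\|_2\to0$.

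Normalization, Lemma 3 and a diagonal argument now show that each $\psi\in\Psi_d^\kappa$ is a uniform limit of functions $\psi_N\in\Psi_d^c(Z_N)$. If $\psi$ has finite curvature, using $\nu=2$ makes the curvatures converge too. Hence $\limsup a_d^c(Z_N)\le a_d^\kappa$. ∎

## 4. On the least curvature for some families of missing degrees

### 4.1. Bands

Let $Z_N=\{M,\dots,N\}$ with $M/N\to\alpha\in[0,1)$. Then $\sigma$ is Lebesgue measure on $[\alpha,1]$. For $\alpha>0$, the function
$$\Phi(b)=\operatorname{arccosh}b-\alpha\operatorname{arccosh}(b/\alpha)$$
is strictly increasing on $[1,\infty)$, negative at $1$, and unbounded. Let $b_*$ be its zero, and put
$$c_*(\alpha)=2\arcsin\frac1{b_*}-2\arcsin\frac\alpha{b_*},\qquad c_*(0)=\pi.$$
We write $\gamma=\cos(c/2)$ and $\operatorname{arccosh}^+t=\operatorname{arccosh}\max(t,1)$.

**Proposition 3.** *Fix $d\ge1$ and $0<c<\pi$.*

(i) *If $c<c_*(\alpha)$, then*
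$$a_d^c(Z_N)\sim\frac{M^2+N^2-2MN\cos(c/2)}{d\,\sin^2(c/2)}.$$

(ii) *If $c>c_*(\alpha)$, then the equation*
$$I(p):=\int_0^\infty\operatorname{sgn}(x-p)\operatorname{arccosh}^+\left|\frac{2\gamma^2(x^2-p^2)^2}{(x^2-\alpha^2)(x^2-1)}-1\right|dx=0$$
*has exactly one root with $\alpha<p<\min\{1,\sqrt{\alpha/\gamma}\}$. Define $\kappa=\kappa(\alpha,c)\in(0,\pi)$ by*
$$\cos\frac\kappa2=\frac{p^2}\alpha\cos\frac c2.$$
*Then $\kappa<c$, the uniform limits of sequences $\psi_N\in\Psi_d^c(Z_N)$ form exactly $\Psi_d^\kappa$, and $a_d^c(Z_N)\to a_d^\kappa$.*

*Proof.* **A candidate for $u_c$.** Let $\alpha<p<1$ with $\gamma p^2\le\alpha$, or let $p=\alpha=0$. The quadratic
$$q(X)=(X-\alpha^2)(X-1)-\gamma^2(X-p^2)^2$$
has leading coefficient $\sin^2(c/2)$. It is negative on $(\alpha^2,1]$, and $q(0)\ge0$. So its roots are $a^2,b^2$, with $0\le a\le\alpha$ and $b>1$. In the upper half-plane put
$$\Gamma(w)=\tan\frac c2\cdot\frac{\sqrt{(w^2-a^2)(w^2-b^2)}}{w^2-p^2},\qquad\Theta=2\arctan\Gamma,$$
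where the square root is asymptotic to $w^2$.

The argument of $\Gamma$ is bounded and harmonic, with boundary values $0$ or $\pm\pi/2$. Thus $\operatorname{Re}\Gamma>0$, and $\Theta$ is holomorphic with $0<\operatorname{Re}\Theta<\pi$. Moreover $\Theta=c+O(|w|^{-2})$ at infinity, and
$$\cos^2\frac\Theta2=\frac1{1+\Gamma^2}=\frac{\gamma^2(w^2-p^2)^2}{(w^2-\alpha^2)(w^2-1)}.\tag{7}$$

On the positive axis, $\Theta$ is real outside $(a,b)$. On $(a,b)$ we have $\Gamma=it$, where $t$ has the sign of $x-p$. By (7), $|t|>1$ exactly on $(\alpha,1)$. Consequently, on $(a,b)$,
$$\operatorname{Re}\Theta=\pi\mathbf 1_{(\alpha,1)},\qquad\operatorname{Im}\Theta=\log\left|\frac{1+t}{1-t}\right|.$$
So $\operatorname{Im}\Theta$ has the sign of $x-p$ there, and (7) shows that $I(p)=\int_a^b\operatorname{Im}\Theta\,dx$.

Define $u(w)=\operatorname{Im}\int_b^w\Theta$ in the upper half-plane, and extend it by $u(\bar w)=u(w)$. The singularities of $\Theta$ are logarithmic, so $u$ is continuous. It is even, $u-c|y|$ is bounded, and its Riesz measure is $\pi^{-1}\operatorname{Re}\Theta(x)\,dx$. On the positive axis, $u$ equals $-I(p)$ on $[0,a]$, decreases on $[a,p]$, increases on $[p,b]$, and vanishes on $[b,\infty)$.

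**Extremality.** Suppose that $I(p)=0$, or that $a=0$ and $I(p)>0$. Then $u\le0$ on $\mathbb R$, and hence $u\le c|y|$ on $\mathbb C$. The function $u-V$ is subharmonic, and it is harmonic off the set $\mathcal E=\{x\in\mathbb R:u(x)=0\}$.

For any competitor $U$ in (3), the difference $U-u$ is therefore subharmonic off $\mathcal E$. It is bounded above, and non-positive on $\mathcal E$. The extended maximum principle gives $U\le u$. Thus $u=u_c$.

**Part (i).** If $\alpha=0$, take $p=0$. Then $a=0$, $b=1/\sin(c/2)$ and $I(0)>0$.

Let $\alpha>0$. The relation
$$c/2=B-A,\qquad A=\arcsin(\alpha/b),\quad B=\arcsin(1/b),$$
is a decreasing bijection between $b\in(1,\infty)$ and $c\in(0,2\arccos\alpha)$. It implies
$$b^2\sin^2(c/2)=1+\alpha^2-2\alpha\gamma.\tag{8}$$
For such $c$, choose $p^2=\alpha/\gamma$. The roots of $q$ are then $0$ and this $b^2$. With $x=b\sin\phi$, the product-to-sum formulas give
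$$\frac{1+t}{1-t}=\frac{\sin(\phi+B)\sin(\phi-A)}{\sin(\phi-B)\sin(\phi+A)}.$$
Integration by parts yields
$$\int_0^{\pi/2}\cos\phi\,\log\left|\frac{\sin(\phi+A)}{\sin(\phi-A)}\right|d\phi=\sin2A\ \ \mathrm{p.v.}\!\int_0^1\frac{d\xi}{\cos^2A-\xi^2}=2\sin A\,\operatorname{arccosh}\frac1{\sin A},$$
and likewise for $B$. Therefore
$$I\big(\sqrt{\alpha/\gamma}\big)=2\Phi(b).\tag{9}$$

If $c<c_*(\alpha)$, then $b>b_*$, so (9) is positive. For every $\alpha\in[0,1)$ we conclude that $\beta(c)=b$, given by (8). This is continuous in $c$, and Proposition 2(i) proves (i).

**Part (ii).** The integrand of $I$ is dominated by $C+\big|\log|(x^2-\alpha^2)(x^2-1)|\big|$, and it vanishes outside a fixed bounded interval. So $I$ is continuous on the closed interval $\alpha\le p\le\min\{1,\sqrt{\alpha/\gamma}\}$. The integrand is non-zero only where $q(x^2)<0$.

For $p=\alpha$, this set is a non-empty interval to the right of $p$, so $I(\alpha)>0$. If $\alpha\ge\gamma$, then for $p=1$ it is a non-empty interval to the left of $p$, so $I(1)<0$. If $\alpha<\gamma$, then $I(\sqrt{\alpha/\gamma})<0$ by (9), because $c>c_*(\alpha)$. Hence $I$ has an interior root.

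For any such root, $a>0$, $u=u_c$, and $u_c=0$ on $[-a,a]$. This holds for every $c\in(c_*(\alpha),\pi)$, so the critical radius of Section 3 is $c_*(\alpha)$. Moreover $\kappa(c)=\Theta(0)$, and (7) gives $\cos(\kappa(c)/2)=\gamma p^2/\alpha$. Since $u_c$ determines $\kappa(c)$, the root is unique. Hopf's lemma, applied to the positive harmonic function $cy-u$, gives $\kappa(c)<c$. Proposition 2(ii) completes the proof. ∎

**Remark 2.** For an octave, $\alpha=\frac12$, the equation $\Phi(b)=0$ becomes $2b^2-1=2b$. Hence
$$c_*(\tfrac12)=2\arccos\frac{7-3\sqrt3}2=0.893\ldots$$
As $\alpha\to1$, Rolle's theorem shows that $b_*$ tends to the root of $\operatorname{arccosh}b=b/\sqrt{b^2-1}$. So $c_*(\alpha)\sim2(1-\alpha)/1.5088\ldots$, where the denominator is the constant of [8].

**Remark 3.** By the turning bands identity [18, Eq. (15)], shifting Schoenberg sequences by $N$ maps $\Psi_{d+2N}^c$ bijectively onto $\Psi_d^c(\{0,\dots,N-1\})$. The shift preserves $z_n$, so (1) gives
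$$(d+2N)\,a_{d+2N}^c+(\lambda+N)^2=d\,a_d^c(\{0,\dots,N-1\})+\lambda^2.$$
The case $\alpha=0$ therefore yields $a_d^c\sim\frac d4\cot^2(c/2)$ as $d\to\infty$, for fixed $c<\pi$. The lower bounds of [2] remain bounded in this limit.

### 4.2. Periodic and random sets

**Proposition 4.** *Fix $d\ge1$ and $0<c<\pi$. Let $Z\subset\mathbb N_0$ be such that $Z^\circ$ has natural density $s/2>0$. Let $Z_N=Z\cap[M,N]$, with $M/N\to\alpha\in[0,1)$.*

(i) *If $c<s\,c_*(\alpha)$, the formula of Proposition 3(i) holds with $c$ replaced by $c/s$ on its right side.*

(ii) *If $\alpha>0$ and $s\,c_*(\alpha)<c<s\pi$, then $a_d^c(Z_N)\to a_d^{\,s\kappa(\alpha,c/s)}$.*

(iii) *If $\alpha>0$ and $c\ge s\pi$, then $a_d^c(Z_N)\to a_d^c$.*

*Proof.* The counting functions of $Z_N^\circ$ and $Z^\circ\cap[M,N]$ differ by at most one. So (2) holds with $\sigma$ equal to $s$ times Lebesgue measure on $[\alpha,1]$. By homogeneity of (3), its solution is $s$ times the band solution with radius $c/s$. If $c\ge s\pi$, then $c|y|$ is itself a competitor, since its Riesz measure is $(c/\pi)\,dx$. In that case $u_c=c|y|$ and $\kappa(c)=c$. Now apply Proposition 2. ∎

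A residue class modulo $q\ge2$ has $s=2/q$. In particular, removing only the even degrees of a band has the same asymptotic cost as removing the whole band, for every $c\neq c_*(\alpha)$.

Suppose finally that each degree is removed independently with probability $\varrho\in(0,1)$. Then $n\in Z^\circ$ exactly when $n\in Z$ and $n-1\notin Z^\circ$. The ergodic theorem for this two-state Markov chain gives $s=2\varrho/(1+\varrho)$ almost surely.

We have not treated the critical radii $c=c_Z$ and $c=c_*(\alpha)$, and we do not evaluate Gneiting's constant $a_d^\kappa$ in fixed dimension.
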